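\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Prescribed approximate solution sets]{Prescribed approximate solution sets for the split equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the gap functions of solvable monotone equilibrium problems in Hilbert spaces, under the usual convexity and semicontinuity assumptions. In a separable space, we prove that every such function with bounded effective domain is also, after an $\ell^2$ factor is added, the gap function of a variational inequality governed by the Lipschitz gradient of a $C^\infty$ convex function. This shows how far the known well-posedness criteria for the split equilibrium problem can be improved. For solvable problems with bounded approximate solution sets, we find the complete system of inequalities between the limiting quantities in the Furi--Vignoli-type criteria. We also construct a uniquely solvable, strictly monotone problem which is ill-posed although its bounded approximating sequences are all eventually equal to the solution.
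\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

A problem is well-posed in the sense of Tykhonov \cite{Ty} when it has one solution and approximate solutions are forced to approach it. For minimization, Furi and Vignoli \cite{FV} expressed such properties through the size of the sets of approximate solutions. Their approach was carried over to variational inequalities (VIs) by Lucchetti and Patrone \cite{LP} and to equilibrium problems by Bianchi, Kassay and Pini \cite{BKP}; see also \cite{DZ}.

Consider nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$ in real Hilbert spaces, a bounded linear operator $A:H_1\to H_2$, and real bifunctions $f$ on $C\times C$ and $g$ on $Q\times Q$. The split equilibrium problem (SEP) asks for $(x,y)\in C\times Q$ with
\begin{equation}\label{SEP}
y=Ax,\qquad f(x,p)\ge0\quad\forall p\in C,\qquad g(y,q)\ge0\quad\forall q\in Q.
\end{equation}
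When $f(x,p)=\ip{F_1(x)}{p-x}$ and $g(y,q)=\ip{F_2(y)}{q-y}$, it is a split variational inequality (SVI). Write $S$ for the solution set and $S(\epsilon)$ for the set of pairs satisfying the three conditions up to $\epsilon$.

Dey, Vetrivel and Xu \cite[Theorems 3.3, 3.6, 3.8, 3.10]{DVX} characterized well-posedness and generalized well-posedness of \eqref{SEP} by means of $\diam S(\epsilon)$, the Hausdorff distance $H(S(\epsilon),S)$ and the Kuratowski measure $\alpha(S(\epsilon))$. Under monotonicity, convexity and continuity assumptions they proved that unique solvability implies well-posedness in finite dimensions \cite[Theorem 4.1]{DVX}, and they asked about infinite dimensions. Levitin--Polyak versions appear in \cite{DGR,DR}.

The classical function $\sum x_n^2/n$ on $\ell^2$ shows that some further hypothesis is needed there. To see which improvements of these theorems are possible, one should know what the assumptions say about the sets $S(\epsilon)$. These sets are determined by the gap functions \cite{Au,He,Ms} of $f$ and $g$. Gap functions need not be convex, but monotonicity can give them some of the behaviour of convex functions. For example, for a $C^1$ monotone VI on a polytope, every local minimizer of the gap function is a solution (Marcotte \cite{Ma}).

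We show that in general there is only one restriction besides lower semicontinuity, namely the one imposed by Minty's lemma. For bifunctions this has a short proof (Theorem \ref{Thm:EP}). Our main result, Theorem \ref{Thm:main}, is that no further restriction appears even for VIs with smooth convex potentials, provided that the prescribed function has bounded effective domain in a separable space and that an $\ell^2$ factor may be added. The operators of these VIs are cyclically monotone and cocoercive, yet their approximate solution sets may, for instance, be countably infinite.

The closest realization results known to us concern the convex function itself. Azagra and Ferrera \cite{AF} prescribed the set of minimizers of a $C^\infty$ convex function on a separable Banach space. Bolte and Pauwels \cite{BP} prescribed a nested sequence of positively curved convex sublevel sets in the plane. Here all the sublevel sets of the gap function are prescribed exactly, and they need not be convex.

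Section \ref{Sec:2} fixes the terminology and lists the classical facts that we use. Section \ref{Sec:3} contains the realization theorems, including an approximate version for SVIs on finite-dimensional compact sets. In Section \ref{Sec:4} we apply them to the metric characterizations and to the uniqueness theorem of \cite{DVX}. Section \ref{Sec:5} closes with a question.

\section{Preliminaries}\label{Sec:2}

Throughout, $X$ is a real Hilbert space, products carry the Hilbert norm, and $\rightharpoonup$ denotes weak convergence. We abbreviate lower and upper semicontinuous to l.s.c.\ and u.s.c.; both refer to the norm topology.

\begin{definition}
Let $C\subset X$ be nonempty, closed and convex. We call $f:C\times C\to\R$ \emph{admissible} if
\begin{itemize}
\item[(i)] $f(x,p)+f(p,x)\le0$ and $f(x,x)=0$ for all $x,p\in C$;
\item[(ii)] $f(x,\cdot)$ is convex and l.s.c.\ for every $x\in C$;
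\item[(iii)] $f(\cdot,p)$ is u.s.c.\ for every $p\in C$.
\end{itemize}
Its \emph{gap function} $\gamma_f:X\to[0,\infty]$ equals $\sup_{p\in C}(-f(x,p))$ at $x\in C$ and $+\infty$ outside $C$.
\end{definition}

An admissible bifunction satisfies all the assumptions placed on bifunctions in the theorems of \cite{DVX}. We call the SEP admissible when $f$ and $g$ are. In this notation
\begin{equation}\label{Seps}
S(\epsilon)=\{(x,y):\gamma_f(x)\le\epsilon,\ \gamma_g(y)\le\epsilon,\ \|y-Ax\|\le\epsilon\},\qquad S=S(0).
\end{equation}

\begin{definition}[\cite{DVX}]
A sequence $\{z_n\}$ is \emph{approximating} if $z_n\in S(\epsilon_n)$ for some $0<\epsilon_n\to0$. The SEP is \emph{well-posed} if $S$ consists of one point and all approximating sequences converge to it.
\end{definition}

\begin{definition}
A \emph{smooth potential} is a convex $C^\infty$ function $\Phi:X\to\R$ with Lipschitz gradient. It defines the admissible bifunction $\ip{\nabla\Phi(x)}{p-x}$ on $C\times C$, whose gap function we denote by $\gamma_{\Phi,C}$. A \emph{smooth convex SVI} is an SEP in which both bifunctions have this form.
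\end{definition}

For a bounded set $W$, the number $\alpha(W)$ is the infimum of those $b>0$ for which finitely many sets of diameter less than $b$ cover $W$. It is unchanged by passing to the closed convex hull, and $\alpha(W\cup W')=\max\{\alpha(W),\alpha(W')\}$; see \cite{BG}. We also use the following known results.

\begin{lemma}[Minty's lemma; \cite{BO}, {\cite[Theorem 2.7]{DVX}}]\label{Lem:Minty}
Let $f$ be admissible and $x\in C$. Then $\gamma_f(x)=0$ if and only if $f(p,x)\le0$ for all $p\in C$.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{Lem:convex}
A proper l.s.c.\ convex function $u$ on $X$ is the supremum of its continuous affine minorants. Its Moreau envelope $x\mapsto\inf_p\{u(p)+\frac12\|x-p\|^2\}$ is finite and convex, has a Lipschitz gradient, and has the same minimizers as $u$.
\end{lemma}

\begin{lemma}[Lyusternik--Shnirelman--Borsuk; \cite{Mt}]\label{Lem:LSB}
If at most $n$ closed sets cover the unit sphere of $\R^n$, then one of them contains two antipodal points.
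\end{lemma}

Finally, we write $\|D^ku\|_\infty$ for the supremum of the norm of the $k$th Fr\'echet derivative. Suppose that a series $\sum u_j$ of $C^\infty$ functions on $X$ converges at one point and that $\sum_j\|D^ku_j\|_\infty<\infty$ for each $k\ge1$. Then its sum is $C^\infty$, may be differentiated termwise, and has bounded derivatives of every order $k\geq1$.

\section{Gap Functions, Smooth Potentials and Approximate Solution Sets}\label{Sec:3}

We first identify the gap functions of admissible bifunctions and then realize them by smooth potentials.

\begin{definition}
A function $\gamma:X\to[0,\infty]$ has the \emph{Minty property} if, whenever $\gamma(x)>0$, there is a continuous affine function $\ell\le\gamma$ with $\ell(x)>0$.
\end{definition}

\begin{theorem}\label{Thm:EP}
The gap function of an admissible bifunction is l.s.c.\ and has the Minty property. Conversely, every l.s.c.\ function $\gamma:X\to[0,\infty]$ which has a zero and has the Minty property is the gap function of an admissible bifunction on $X\times X$.
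\end{theorem}

\begin{proof}
On the closed set $C$, the function $\gamma_f$ is a supremum of l.s.c.\ functions, so it is l.s.c.\ on $X$. For $p\in C$, extend $f(p,\cdot)$ by $+\infty$ to a proper l.s.c.\ convex function $u_p$. Monotonicity gives $u_p\le\gamma_f$. If $\gamma_f(x)>0$, then $u_p(x)>0$ for some $p$: this is Lemma \ref{Lem:Minty} when $x\in C$ and is trivial otherwise. Lemma \ref{Lem:convex} now provides $\ell$.

Conversely, let $u$ be the supremum of the continuous affine minorants of $\gamma$, and let $\varphi$ be its Moreau envelope. Then $0\le\varphi\le u\le\gamma$. By the Minty property, the minimizers of $u$, and hence those of $\varphi$, are the zeros of $\gamma$. Put
\[
f(x,p)=\max\{\ip{\nabla\varphi(x)}{p-x},\,-\gamma(x)\}.
\]
This bifunction is finite, vanishes on the diagonal, is convex and continuous in $p$, and is u.s.c.\ in $x$. Both entries of the maximum are at most $\varphi(p)-\varphi(x)$, so $f$ is monotone. Moreover,
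\[
\gamma_f(x)=\sup_{p\in X}\min\{\ip{\nabla\varphi(x)}{x-p},\gamma(x)\}=\gamma(x),
\]
because $\nabla\varphi(x)\neq0$ whenever $\gamma(x)>0$.
\end{proof}

For bounded effective domains the Minty property takes a more familiar form.

\begin{lemma}\label{Lem:W}
Let $\gamma:X\to[0,\infty]$ have a nonempty zero set $Z$. The Minty property implies
\begin{equation}\label{W}
Z\text{ is convex, and $x\in Z$ whenever $x_n\rightharpoonup x$ and $\gamma(x_n)\to0$.}
\end{equation}
The converse holds if $\gamma=+\infty$ outside a bounded closed convex set $K$.
\end{lemma}

\begin{proof}
The Minty property says that $Z$ is the intersection of the sets $\{\ell\le0\}$ over all continuous affine $\ell\le\gamma$. This gives \eqref{W}.

Conversely, \eqref{W} makes $Z$ closed and convex. Given $x\notin Z$, choose a continuous affine $m$ with $m(x)>0$ and $m<0$ on $Z$. The set $K\cap\{m\ge0\}$ is weakly sequentially compact and misses $Z$, so by \eqref{W} the function $\gamma$ has a positive lower bound on it. Since $m$ is bounded on $K$, a small positive multiple of $m$ is a minorant of $\gamma$.
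\end{proof}

Let $Y=\ell^2(\mathbb N\times\mathbb N)$. We write its elements as $\lambda=(\lambda^j)_{j\ge1}$ with $\lambda^j\in\ell^2$, and we set
\[
\Lambda=\{\lambda\in Y:|\lambda^j_k|\le1\text{ for all }j,k\}.
\]
This set is closed, convex and unbounded. Testing with finitely supported sign vectors gives
\begin{equation}\label{support}
\sup_{\mu\in\Lambda}\ip{\nu}{\mu}=\|\nu\|_1:=\sum_{j,k}|\nu^j_k|\in[0,\infty],\qquad \nu\in Y.
\end{equation}

\begin{theorem}\label{Thm:main}
Let $K$ be a bounded closed convex subset of a separable Hilbert space $X$. Let $\gamma:X\to[0,\infty]$ be l.s.c., equal to $+\infty$ outside $K$, and with nonempty zero set $Z$. The following are equivalent.
\begin{itemize}
\item[(a)] $\gamma$ satisfies \eqref{W}.
\item[(b)] $\gamma$ is the gap function of an admissible bifunction.
\item[(c)] There is a smooth potential $\Phi$ on $X\times Y$ such that
\[
\gamma_{\Phi,K\times\Lambda}(x,\lambda)=
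\begin{cases}\gamma(x),&\lambda=0,\\+\infty,&\lambda\ne0.\end{cases}
\]
\end{itemize}
If $Z$ is a singleton, then $\Phi$ in {\rm(c)} can be chosen strictly convex on $K\times\Lambda$.
\end{theorem}

The construction starts from a convex function whose gap is below $\gamma$. The missing amount is written as a sum of bumps. Each bump is then placed in the gradient along a vector of small $\ell^2$ norm and unit $\ell^1$ norm, so that it hardly affects the Hessian but counts fully in \eqref{support}.

We need three lemmas. In the first two, $X,K,\gamma,Z$ are as in the theorem and (a) is assumed. The series in the first one adapts the construction of \cite{AF}.

\begin{lemma}\label{Lem:phi}
There is a smooth potential $\varphi$ on $X$ such that
\begin{itemize}
\item[(i)] each point of $K\setminus Z$ has a neighbourhood in $X$ on which $D^2\varphi\ge\kappa I$ for some $\kappa>0$;
\item[(ii)] $G:=\gamma_{\varphi,K}$ is finite and continuous on $K$, is positive on $K\setminus Z$, and satisfies $G\le\gamma$.
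\end{itemize}
\end{lemma}

\begin{proof}
If $Z=K$, take $\varphi=0$. Otherwise let $\omega(x)=(1+\|x\|^2)^{1/2}$, and let $\eta(t)=\int_0^te^{-1/r}\,dr$ for $t>0$ and $\eta(t)=0$ for $t\le0$. Both functions are convex and $C^\infty$, with bounded derivatives of every order $k\ge1$. Also $\eta$ is nondecreasing and $D^2\omega\ge\omega^{-3}I$.

Given $x_0\in K\setminus Z$, Lemma \ref{Lem:W} provides a continuous affine $\ell\le\gamma$ with $\ell(x_0)=2c>0$. Choose $\delta>0$ with $\delta\omega\le c$ on $K$ and put $\psi=\ell-2c+\delta\omega$. Then $\psi(x_0)>0$, and $\gamma>c$ on $K\cap\{\psi>0\}$. By separability, a sequence of such open sets $\{\psi_i>0\}$, with constants $c_i,\delta_i$, covers $K\setminus Z$.

Put $\varphi_i=a_i\,\eta\circ\psi_i$, with $a_i>0$ so small that
\[
\|D^k\varphi_i\|_\infty\le2^{-i}\quad(1\le k\le i),\qquad \|D\varphi_i\|_\infty\diam K\le2^{-i}c_i.
\]
Each $\varphi_i$ is convex, nonnegative and zero on $Z$. Hence $\varphi=\sum_{i\ge1}\varphi_i$ is a smooth potential. The estimate $D^2\varphi\ge a_i\delta_i\eta'(\psi_i)\omega^{-3}I$ proves (i).

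The function $G$ is finite and continuous on $K$ because $K$ is bounded and $\nabla\varphi$ is Lipschitz. For $x\in K$,
\[
G(x)\le\|\nabla\varphi(x)\|\diam K\le\sum_{i:\,\psi_i(x)>0}2^{-i}c_i\le\gamma(x).
\]
Finally, if $x\in K\setminus Z$ and $z\in Z$, then $G(x)\ge\ip{\nabla\varphi(x)}{x-z}\ge\varphi(x)-\varphi(z)>0$.
\end{proof}

Fix this $\varphi$. By a \emph{bump} we mean a $C^\infty$ function $\rho:X\to[0,\infty)$, bounded together with each of its derivatives, such that $D^2\varphi\ge\kappa I$ on $\supp\rho$ for some $\kappa>0$. The zero function is a bump, and so is a finite sum of bumps.

\begin{lemma}\label{Lem:bumps}
Every l.s.c.\ function $r:K\to[0,\infty]$ vanishing on $Z$ is the pointwise sum on $K$ of a sequence of bumps.
\end{lemma}

\begin{proof}
The functions $r_n(x)=\inf_{p\in K}\{r(p)+n\|x-p\|\}$, $n\ge0$, are finite and continuous, vanish on $Z$, and increase from $r_0=0$ to $r$. Treating each difference $r_{n+1}-r_n$ separately, we may assume that $r$ is finite and continuous. We may also assume that $U=\{x\in K:r(x)>0\}$ is nonempty.

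By continuity, Lemma \ref{Lem:phi}(i) and separability, there are open balls $B_i$ covering $U$ and numbers $c_i,\kappa_i>0$ such that the concentric closed balls $B_i'$ of twice the radius satisfy
\[
r/2\le c_i\le r\ \text{ on }K\cap B_i',\qquad D^2\varphi\ge\kappa_iI\ \text{ on }B_i'.
\]
Let $b_i:X\to[0,1]$ be a smooth function of the squared distance to the centre, equal to $1$ on $B_i$ and to $0$ outside $B_i'$. The functions $\xi_i=b_i\prod_{k<i}(1-b_k)$ are bumps. They sum to $1$ on $U$ and vanish on $K\setminus U$, and only finitely many are nonzero near any given point of $U$.

Thus $\tilde r=\sum_ic_i\xi_i$ satisfies $r/2\le\tilde r\le r$ on $K$. It is continuous on $U$ by local finiteness, and at the other points of $K$ because $0\le\tilde r\le r$. Repeat the construction with $r-\tilde r$, and so on. The remainder after $n$ steps lies between $0$ and $2^{-n}r$. All terms are nonnegative, so they may be arranged in a single series.
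\end{proof}

The next lemma is an explicit relative of von Neumann's theorem on operator ranges with trivial intersection (see \cite{FW}).

\begin{lemma}\label{Lem:M}
There is a bounded self-adjoint operator $M$ on $\ell^2$ such that $\ip{M\mu}{\mu}>0$ and $M\mu\notin\ell^1$ for every $\mu\ne0$.
\end{lemma}

\begin{proof}
Identify $\ell^2$ with $L^2(0,\pi)$ through the orthonormal cosine basis. Elements of $\ell^1$ then correspond to continuous functions. For a dense sequence $\{t_k\}$ in $(0,\pi)$, put
\[
w(t)=1+\sum_{k\geq1}2^{-k}|t-t_k|^{-1/2}.
\]
This function is integrable, hence finite almost everywhere, but it is square integrable on no interval. Let $M$ be multiplication by $1/w$. It is bounded and self-adjoint, and $\ip{M\mu}{\mu}>0$ for $\mu\ne0$. If $M\mu$ were a nonzero continuous function, then $|\mu|\ge cw$ almost everywhere on some interval, with $c>0$. This is impossible for $\mu\in L^2$.
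\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Theorem \ref{Thm:EP} and Lemma \ref{Lem:W} show that (a) and (b) are equivalent. They also show that the gap function in (c) satisfies \eqref{W}, so (c) implies (a).

Assume (a). Lemma \ref{Lem:bumps}, applied to $\gamma-G$, gives bumps $\rho_j$ with
\begin{equation}\label{sum}
\gamma=G+\sum_{j\ge1}\rho_j\quad\text{on }K.
\end{equation}
Take $\kappa_j\in(0,1]$ with $D^2\varphi\ge\kappa_jI$ on $\supp\rho_j$, and put $E_j(x,t)=\rho_j(x)\sin t$ on $X\times\R$. Choose an integer $N_j$ so large that $\tau_j=N_j^{-1/2}$ satisfies
\begin{equation}\label{small}
\tau_j\|D^kE_j\|_\infty\le2^{-j-1}\kappa_j\qquad(1\le k\le j+1).
\end{equation}
Since $D^2E_j(x,t)=0$ for $x\notin\supp\rho_j$, we have everywhere
\begin{equation}\label{absorb}
\tau_j\bigl|D^2E_j(x,t)[(v,\theta),(v,\theta)]\bigr|\le2^{-j-1}\bigl(D^2\varphi(x)[v,v]+\theta^2\bigr).
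\end{equation}
Let $u_j\in\ell^2$ have its first $N_j$ entries equal to $\tau_j$ and the others zero. Then $\|u_j\|=1$ and $\|\tau_ju_j\|_1=1$. Writing $t_j=\ip{u_j}{\lambda^j}$, define
\[
\Phi(x,\lambda)=\varphi(x)+\frac12\sum_j\bigl(t_j^2+\ip{M\lambda^j}{\lambda^j}\bigr)+\sum_j\tau_jE_j(x,t_j).
\]

The first sum is a bounded quadratic form on $Y$. The terms of the second vanish at $\lambda=0$, and each linear map $(x,\lambda)\mapsto(x,t_j)$ has norm at most one. By \eqref{small}, $\Phi$ is $C^\infty$ with bounded second derivative. Summing \eqref{absorb} with $\theta=\ip{u_j}{\nu^j}$ gives
\[
D^2\Phi(x,\lambda)[(v,\nu),(v,\nu)]\ge\frac12D^2\varphi(x)[v,v]+\sum_j\ip{M\nu^j}{\nu^j}\ge0.
\]
So $\Phi$ is a smooth potential. If $Z$ is a singleton, this lower bound is positive along any nondegenerate segment in $K\times\Lambda$, except possibly at one point. This gives strict convexity.

It remains to compute the gap. For $(x,\lambda)\in K\times\Lambda$, \eqref{support} yields
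\[
\gamma_{\Phi,K\times\Lambda}(x,\lambda)=\sup_{p\in K}\ip{\nabla_x\Phi}{x-p}+\ip{\nabla_\lambda\Phi}{\lambda}+\|\nabla_\lambda\Phi\|_1,
\]
with the gradients taken at $(x,\lambda)$. The first two terms are finite. The $j$th block of $\nabla_\lambda\Phi$ is
\[
M\lambda^j+\bigl(t_j+\tau_j\rho_j(x)\cos t_j\bigr)u_j.
\]
If $\lambda^j\ne0$, this block is not in $\ell^1$, by Lemma \ref{Lem:M} and because $u_j$ is finitely supported. The gap is then infinite. If $\lambda=0$, then $\nabla_x\Phi=\nabla\varphi(x)$ and the $j$th block has $\ell^1$ norm $\rho_j(x)$. By \eqref{sum}, the gap equals $\gamma(x)$.
\end{proof}

\begin{remark}
In (c) one cannot require $\Phi$ to be real-analytic or strongly convex. Take $K=[-1,1]$, $\gamma=0$ on $[-1,0]$ and $\gamma=1$ on $(0,1]$. The zeros of the gap function are the minimizers of $\Phi$ on $K\times\Lambda$. Hence $\Phi(\cdot,0)$ must be constant on $[-1,0]$ but not on $[-1,1]$.
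\end{remark}

For the split problem we obtain the following reduction.

\begin{theorem}\label{Thm:split}
Consider an admissible SEP in separable spaces with $S\ne\emptyset$ and $S(\epsilon_0)$ bounded for some $\epsilon_0>0$. There is a smooth convex SVI in $H_1\times Y$ and $H_2\times Y$ whose approximate solution sets are
\[
\{((x,0),(y,0)):(x,y)\in S(\epsilon)\},\qquad 0\le\epsilon\le\epsilon_0.
\]
\end{theorem}

\begin{proof}
Choose closed balls $K_1,K_2$ with $S(\epsilon_0)\subset K_1\times K_2$. Redefine $\gamma_f$ and $\gamma_g$ to be $+\infty$ outside $K_1$ and $K_2$, respectively. They remain l.s.c., still have zeros, and still satisfy \eqref{W}. Apply Theorem \ref{Thm:main} to each and use the coupling $(x,\lambda)\mapsto(Ax,0)$. The assertion follows from \eqref{Seps}.
\end{proof}

\begin{remark}
Consequently, in separable spaces and for solvable problems with some $S(\epsilon_0)$ bounded, any metric property of the family $S(\epsilon)$ near $\epsilon=0$ that holds for all smooth convex SVIs already holds for all admissible SEPs.
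\end{remark}

If a small error is allowed, the split constraint can take the place of the infinite-dimensional factor. When $Q=\{0\}$ and $g=0$, we omit the coordinate $y=0$ from $S(\epsilon)$.

\begin{theorem}\label{Thm:finite}
Let $K\subset\R^n$ be compact and convex, let $\gamma:K\to[0,\infty)$ be continuous with a nonempty convex zero set $Z$, and let $\delta>0$. There is a smooth convex SVI with compact $C\subset\R^{n+1}$ and $Q=\{0\}\subset\R$ such that $S=Z\times\{0\}$ and, for all $\epsilon>0$,
\[
\{\gamma\le\epsilon\}\times\{0\}\subset S(\epsilon)\subset\{\gamma\le\epsilon+\delta\}\times[-\delta\epsilon,\delta\epsilon].
\]
\end{theorem}

\begin{proof}
Extended by $+\infty$, the function $\gamma$ is l.s.c.\ and satisfies \eqref{W}. By Dini's theorem, some partial sum $\rho$ of the series in \eqref{sum} satisfies $\gamma-\delta/2\le G+\rho\le\gamma$ on $K$. As in \eqref{absorb}, the function
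\[
\Phi(x,t)=\varphi(x)+t^2/2+\tau\rho(x)\sin t
\]
is a smooth potential for small $\tau>0$. Let $C=K\times[-1/\tau,1/\tau]$. Then $\Gamma=\gamma_{\Phi,C}$ is uniformly continuous on $C$, and $\Gamma(x,0)=G(x)+\rho(x)$ vanishes exactly on $Z$.

Choose $N\ge1/\delta$ so that $|\Gamma(x,t)-\Gamma(x,0)|\le\delta/2$ whenever $(x,t)\in C$ and $N|t|\le\max_K\gamma$. With $A(x,t)=Nt$ and $g=0$,
\[
S(\epsilon)=\{(x,t)\in C:\Gamma(x,t)\le\epsilon,\ N|t|\le\epsilon\}.
\]
This gives the formula for $S$, the first inclusion, and the bound $|t|\le\delta\epsilon$. If $(x,t)\in S(\epsilon)$ and $\epsilon\le\max_K\gamma$, then $\gamma(x)\le\Gamma(x,0)+\delta/2\le\epsilon+\delta$. For larger $\epsilon$ the bound $\gamma(x)\le\epsilon+\delta$ is trivial.
\end{proof}

\begin{example}
Let $K=[0,1]$ and $\delta=1$, and let $\gamma$ interpolate linearly the values $0,3,1$ at $0,\frac12,1$. We obtain a uniquely solvable smooth convex SVI on a rectangle for which $S(1)$ is disconnected.
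\end{example}

\section{Metric Characterizations and Uniqueness of Solution}\label{Sec:4}

The metric characterizations in \cite{DVX} describe when the limits
\[
h=\lim_{\epsilon\to0^+}H(S(\epsilon),S),\qquad a=\lim_{\epsilon\to0^+}\alpha(S(\epsilon)),\qquad d=\lim_{\epsilon\to0^+}\diam S(\epsilon)
\]
vanish, and uniqueness means that $s=\diam S$ vanishes. We now determine all relations between these four numbers. The factor $\sqrt2$ comes from the standard computation of the weakly convergent sequence coefficient of Hilbert space (see Bynum \cite{By}). The point of the theorem is that the list is complete.

\begin{theorem}\label{Thm:range}
For an admissible SEP with $S\ne\emptyset$ and $S(\epsilon_0)$ bounded for some $\epsilon_0>0$,
\begin{equation}\label{range}
\sqrt2\,h\le a,\qquad\max\{a,s\}\le d\le\min\bigl\{s+2h,\sqrt{s^2+2a^2}\bigr\}.
\end{equation}
Conversely, every $(s,h,a,d)\in[0,\infty)^4$ satisfying \eqref{range} arises from a solvable smooth convex SVI with bounded approximate solution sets.
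\end{theorem}

\begin{proof}
The inequalities $\max\{a,s\}\le d\le s+2h$ follow from the definitions. Let $\{z_n\}$ be approximating, with $z_n\rightharpoonup z$ and $\|z_n-z\|\to r$. Then $z\in S$ by Theorem \ref{Thm:EP}, Lemma \ref{Lem:W} and the weak continuity of $A$. For any $b>a$, some subsequence lies in a set of diameter less than $b$. Along it,
\[
2r^2=\lim_n\lim_m\|z_n-z_m\|^2\le b^2.
\]
Hence $r\le a/\sqrt2$. Choosing $z_n\in S(1/n)$ whose distance to $S$ tends to $h$, and passing to a subsequence, gives $h\le a/\sqrt2$. Next choose $z_n,z_n'\in S(1/n)$ with $\|z_n-z_n'\|\to d$, and pass to subsequences as above, with weak limits $z,z'\in S$. Then
\[
d^2=\|z-z'\|^2+\lim_n\|(z_n-z)-(z_n'-z')\|^2\le s^2+2a^2.
\]

Conversely, assume \eqref{range}. Let $X$ be the orthogonal sum of a line $\R e$ and of spaces $X_n\oplus\R v_n\oplus\R w_n\oplus\R w_n'$, $n\ge1$, where $\dim X_n=n$ and the named vectors are orthonormal. Put
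\begin{gather*}
r=\min\{d/2,a/\sqrt2\},\qquad t=\sqrt{d^2/4-r^2},\\
b=\sqrt{(h^2-a^2/4)_+},\qquad c=\sqrt{(h^2-d^2/4)_+}.
\end{gather*}
By \eqref{range}, $t\le s/2$. Also $r^2+c^2\le a^2/2$, since $c>0$ forces $r=d/2$ and $r^2+c^2=h^2$. Define
\begin{gather*}
P_n=\{\tfrac a2u+bv_n:u\in X_n,\ \|u\|=1\},\qquad q_n^\pm=\pm(te+rw_n)+cv_n,\\
Z_n=P_n\cup\{q_n^+,q_n^-,hw_n'\}.
\end{gather*}
Points of $P_n$ have norm $\max\{h,a/2\}\le a/\sqrt2$, and every $z\in Z_n$ satisfies
\begin{equation}\label{norms}
h\le\|z\|\le\max\{h,d/2\}\le h+s/2.
\end{equation}
Put $z^\circ=(1-h/\|z\|)z$, with $0^\circ=0$. Let $Z$ be the closed convex hull of $\pm\frac s2e$ and all $z^\circ$ with $z\in\bigcup_nZ_n$. By \eqref{norms}, $Z$ lies in the ball of radius $s/2$ about $0$. Thus $\diam Z=s$.

The sets $Z_n$ are compact, and two of them can meet only in $\{0,\pm te\}\subset Z$. If $z_k\in Z_{n_k}$ with $n_k\to\infty$, then every weak cluster point of $\{z_k\}$ also lies in $\{0,\pm te\}$. Let $\gamma$ equal $0$ on $Z$, $1/n$ on $Z_n\setminus Z$, and $+\infty$ elsewhere. These observations show that $\gamma$ is l.s.c.\ and satisfies \eqref{W}. Apply Theorem \ref{Thm:main} with a large ball $K$, and take $Q=\{0\}$, $g=0$, $A=0$. Identifying $X$ with $X\times\{0\}$, we get
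\[
S=Z,\qquad S(\epsilon)=Z\cup\bigcup_{n\ge1/\epsilon}Z_n\quad(\epsilon>0).
\]
We check the three remaining values for each $\epsilon>0$.

First, $\|z-z^\circ\|=h$ for $z\in Z_n$, and $hw_n'$ is orthogonal to $Z$. Hence $H(S(\epsilon),S)=h$.

Second, each of the four sets $\bigcup_nP_n$, $\{q_n^+\}_n$, $\{q_n^-\}_n$, $\{hw_n'\}_n$ has diameter at most $a$. The closed convex hull of these sets and $\pm\frac s2e$ contains $S(\epsilon)$, so $\alpha(S(\epsilon))\le a$. Lemma \ref{Lem:LSB}, applied to $P_n$ for large $n$, gives the reverse inequality.

Third, $\|q_n^+-q_n^-\|=d$. If $d\ge2h$, then $S(\epsilon)$ lies in the ball of radius $d/2$ about $0$, so its diameter is $d$. If $d<2h$, then $t=0$, all points of the sets $Z_n$ have norm $h$ and are orthogonal to $e$, and $Z=[-\frac s2e,\frac s2e]$. The squared distance from such a point to any point of $Z$ is at most $h^2+s^2/4\le d^2$. Two points of one $P_n$ are within $a\le d$ of each other. Apart from $q_n^+,q_n^-$, any other two points of $\bigcup_nZ_n$ have nonnegative inner product, and so are within $\sqrt2h\le d$. Again the diameter is $d$.
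\end{proof}

\begin{remark}
Suppose that an admissible SEP is uniquely solvable and that $\alpha(S(\epsilon))\le k\diam S(\epsilon)<\infty$ for all small $\epsilon>0$. If $k<1/\sqrt2$, then $d\le\sqrt2a\le\sqrt2kd$ gives $d=0$, so the problem is well-posed. The construction for $(s,h,a,d)=(0,1,\sqrt2,2)$ shows that this fails for $k=1/\sqrt2$.
\end{remark}

We turn to the uniqueness theorem \cite[Theorem 4.1]{DVX}, where boundedness of $S(\epsilon)$ is not assumed. A natural extension would replace finite dimensionality by compactness of the intersections of $S(\epsilon)$ with closed balls. This extension is valid for admissible problems whose sets $S(\epsilon)$ are convex, as in split convex minimization. Indeed, as in \cite{DVX}, an unbounded approximating sequence can then be pulled back along segments to the unit sphere about the solution, where it produces a second solution. The next theorem shows that the extension fails for smooth convex SVIs.

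\begin{theorem}\label{Thm:local}
Let $r_n\ge1$ be arbitrary and let $\{e_n\}$ be the standard basis of $\ell^2$. In $H_1=H_2=\ell^2\times Y$ put $z_0=(0,0)$ and $z_n=(r_ne_n,0)$. There is a smooth convex SVI with $A=I$, $C=Q$ and operators strictly monotone on $C$ such that $S=\{(z_0,z_0)\}$ and
\[
S(\epsilon)=S\cup\{(z_n,z_n):n\ge1/\epsilon\},\qquad 0<\epsilon<1.
\]
It is not well-posed. If $r_n\to\infty$, then each of these sets meets every ball in a finite set, and every bounded approximating sequence is eventually equal to the solution.
\end{theorem}

\begin{proof}
Let $K$ be the closed unit ball of $\ell^2$. Put $\gamma(0)=0$, $\gamma(e_n/n)=1/n$, and $\gamma=+\infty$ elsewhere. This function is l.s.c.\ and satisfies \eqref{W}. Let $\Phi$ be given by Theorem \ref{Thm:main}, strictly convex on $K\times\Lambda$. Define a bounded injective operator by $Te_n=e_n/(nr_n)$, and set
\[
\Psi(x,\lambda)=\Phi(Tx,\lambda),\qquad C=T^{-1}(K)\times\Lambda.
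\]
Then $\Psi$ is a smooth potential which is strictly convex on $C$. The set $T(T^{-1}(K))$ contains the finitely supported points of $K$, so it is dense in $K$. The chain rule therefore gives
\[
\gamma_{\Psi,C}(x,\lambda)=\gamma_{\Phi,K\times\Lambda}(Tx,\lambda).
\]
This equals $0$ at $z_0$, $1/n$ at $z_n$, and $+\infty$ elsewhere.

Use $\Psi$ and $C$ in both halves of the SVI. Distinct points $z_n$ are at distance at least $1$, so \eqref{Seps} gives the stated sets. The sequence $\{(z_n,z_n)\}$ is approximating and has no convergent subsequence. The last assertion follows from $\|z_n\|=r_n$.
\end{proof}

\begin{remark}
Thus the Kuratowski criterion \cite[Theorem 3.10]{DVX} cannot be tested on bounded parts of $S(\epsilon)$, even for uniquely solvable smooth convex SVIs. Since $r_n$ may grow as fast as we please, testing on balls whose radii increase at a prescribed rate as $\epsilon\to0$ does not help either.
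\end{remark}

\section{Conclusion}\label{Sec:5}

Lower semicontinuity and the Minty property characterize the gap functions of solvable admissible equilibrium problems. In a separable space, those with bounded effective domain are all realized by smooth convex potentials after an $\ell^2$ factor is added. As a result, \eqref{range} is the complete system of relations between the four metric quantities when the approximate solution sets are bounded, and local compactness of these sets cannot replace finite dimensionality in the uniqueness theorem of \cite{DVX}.

The proof of Theorem \ref{Thm:local} realizes some functions with unbounded effective domain, but we have not settled the following question: exactly which functions with unbounded effective domain can be realized by a smooth potential after a Hilbert space factor is added?

\end{document}
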